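# Second Order Bounds for Contextual Bandits with a Least Squares Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order regret bounds replace the horizon by the total variance of the rewards. For a general class $\mathcal F$ of mean reward functions and unknown variances, existing bounds carry the eluder dimension in their leading term, and the algorithms are not known to reduce to regression. We give such a reduction for stochastic contextual bandits. Our algorithm is a form of inverse gap weighting that accesses $\mathcal F$ only through weighted least squares. Its regret is
$$\widetilde O\Big(\sqrt{T\,\mathbb E\textstyle\sum_a\sigma^2(x,a)\,\log|\mathcal F|}+(d^{3/2}+Ad)\log|\mathcal F|\Big),$$
where $A$ is the number of actions and $d$ is the star number, which is at most the eluder dimension. The variance function $\sigma^2$ is arbitrary and unknown, and $\mathcal F$ need not be convex. The leading term is minimax optimal up to logarithms. We also prove that a polynomial additive term is inherent to such reductions, even in plain regression where it is statistically unnecessary. On general classes, subexponentially many minimizations of convex losses can fail to improve on the variance-independent rate.

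## 1 Introduction

Contextual bandits model repeated decisions in which a learner sees side information, acts, and observes the reward of that action alone. In applications the mean reward is usually fitted by a regression routine over a rich class $\mathcal F$. Much of the theory therefore aims at algorithms that use this routine as a black box. Inverse gap weighting [1] achieves this. With an online regression oracle [9], or with stochastic contexts and an offline oracle [21], it attains regret $\widetilde O(\sqrt{AT\log|\mathcal F|})$, which is nearly optimal in the worst case [2]. Oracle-efficient algorithms also exist for first order, or small-loss, bounds [8, 18].

Second order bounds ask for more: regret should shrink with the noise. They are well understood for linear rewards [26], and are available for general classes that model the whole reward distribution [23]. When only the mean is realizable, Pacchiano [19] and Jia, Qian, Rakhlin and Wei [11] obtained
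$$\widetilde O\big(d_{\rm eluder}\sqrt{\Lambda\log|\mathcal F|}+d_{\rm eluder}\log|\mathcal F|\big),$$
where $\Lambda$ is the total variance of the observed rewards. Ye et al. [25] extended this to heavy tails. Jia et al. showed that an additive term growing with the eluder dimension is unavoidable. They also obtained the leading term $\sqrt{A\Lambda\log|\mathcal F|}$ when the variance is announced before each round, and left the case of unknown variances open.

These algorithms optimize over nested confidence sets or over pairs of functions, and no reduction to regression is known for them. Pacchiano closes by asking when inverse gap weighting can be made second order. The computational question arises even without exploration. Li and Jun [15] proved a second order bound for regression, but their estimator solves a min-max problem over $\mathcal F\times\mathcal F$.

**Contributions.** We address these questions for i.i.d. data.

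1. Inverse gap weighting with an offline least squares oracle attains the optimal second order leading term, with no knowledge or model of the variances (Theorem 2.1). If the variance does not depend on the action, this term is $\sqrt{A\,\mathbb E[\Lambda]\log|\mathcal F|}$. For action-dependent variances and $A\le\sqrt d$, the same algorithm also attains the leading term $\sqrt{d\Lambda\log|\mathcal F|}$ conjectured in [19].
2. The regression bound of [15] cannot be attained with polynomially many calls to an oracle for convex losses. This holds even if the losses are chosen adaptively and separately for each sample (Theorem 5.2).

An arbitrary variance function cannot be learned, so we do not estimate it. We set the exploration probabilities and regression weights from the spread of a small ensemble of refitted models. The ensemble grows until a wild bootstrap test certifies that noise cannot mislead the next regression.

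Several ingredients come from earlier work. The epoch analysis follows [21]. Combining it with elimination, and measuring the cost by the star number, follows [10]. Computing uncertainty by regression goes back to [7, 12, 13]. Limiting a sample's influence according to its uncertainty is the idea behind [19, 26]. Adding violators to an exploration scheme resembles [3]. Our test combines the wild bootstrap [24], used with black-box regression in [22], and offset complexities [16]. Theorem 5.2 is in the spirit of the barrier for convex boosting in [17], and of the observation in [8] that a single least squares fit is not first order.

## 2 Problem Definition

In round $t\le T$ the learner sees $x_t\in\mathcal X$, plays $a_t$ from a set $\mathcal A$ of size $A$, and receives $r_t\in[0,1]$. Write $z=(x,a)$ and $z_t=(x_t,a_t)$.

**Assumption 2.1 (Stochastic model and realizability).** The contexts are i.i.d. Given $z_t$ and the past, $r_t$ has a fixed unknown law depending only on $z_t$. Its mean is $f_\star(z_t)$, where $f_\star$ lies in a finite class $\mathcal F$ of $[0,1]$-valued functions.

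Let $\xi_t=r_t-f_\star(z_t)$, and let $\sigma^2(z)$ be the reward variance at $z$. Put $\Delta(x,a)=\max_{a'}f_\star(x,a')-f_\star(x,a)$ and
$$\mathrm{Regret}(T)=\sum_{t\le T}\Delta(z_t),\qquad S=\mathbb E_x\sum_a\sigma^2(x,a),\qquad \Lambda=\sum_{t\le T}\sigma^2(z_t).$$
Here $\mathbb E_x$ averages over a fresh context.

**Assumption 2.2 (Oracle).** Given finitely many points $z_i$, weights $w_i>0$ and real targets $y_i$, a deterministic oracle returns a minimizer of $\sum_iw_i(f(z_i)-y_i)^2$ over $\mathcal F$.

**Definition 2.1 (Star number [10]).** The star number of $\mathcal F$ at scale $\varepsilon$ is the largest $s$ for which there are $\theta\ge\varepsilon$, points $z_1,\dots,z_s$ and functions $f_0,\dots,f_s\in\mathcal F$ with
$$|(f_i-f_0)(z_i)|>\theta,\qquad \sum_{l\ne i}(f_i-f_0)^2(z_l)\le\theta^2\qquad(1\le i\le s).$$

Each such point is $\theta$-independent of its predecessors, so the star number is at most the eluder dimension [20]. It can be far smaller [14].

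Fix $T\ge2$ and $\delta\in(0,1)$, and set
$$\ell=\log(2AT/\delta),\qquad L=\log|\mathcal F|+\ell,\qquad\varepsilon=1/(AT).$$
The learner knows $L$ and an upper bound $d\in[1,T]$ on the star number at scale $\varepsilon$. The letter $C$ denotes universal constants that may change between occurrences.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Algorithm 1 makes $O(AT\ell^2+d\ell^4)$ oracle calls and satisfies*
$$\mathrm{Regret}(T)\le C\ell^3\sqrt{L\min\{TS,\ (d+A\sqrt d)\Lambda\}}+C\ell^5(d^{3/2}+Ad)L.$$

All other computation takes polynomial time. Rescaling the rewards in the lower bound of [2] shows that $\sqrt{LTS}$ is optimal up to logarithmic factors.

## 3 Inverse Gap Weighting with Weighted Least Squares

With known variances, one would explore an action with probability proportional to its variance divided by its estimated gap. One would then weight the observation by the inverse variance. We keep this form, with a function $v$ in place of the variance.

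For a small universal constant $c_0\le1$, set
$$K=\lceil d\ell^2\rceil,\quad N=K+A\sqrt K,\quad \kappa=\frac{c_0}{\sqrt\ell},\quad B=\frac{c_0\kappa}{L\sqrt K},\quad n_j=2^{j-1}\lceil2/B\rceil .$$
The constants $C$ in our lemmas do not depend on $c_0$.

Epoch $j$ lasts $2n_j$ rounds. Its *design* consists of active sets $\mathcal A_j(x)$, a default action $\hat a_j(x)\in\mathcal A_j(x)$, positive functions $v_j,b_j$ on active pairs, and a regret budget $\Gamma_j$. Define
$$p_j=\frac{v_j}{b_j},\qquad w_j=\frac1{\Gamma_jv_j},\qquad\rho_j=\frac{\Gamma_j}{n_j}.$$

> **Algorithm 1: Second Order Inverse Gap Weighting**
>
> Start with $\mathcal A_1=\mathcal A$, $b_1=N$, $v_1=N/(2A)$, $\Gamma_1=n_1N$, and arbitrary $\hat a_1$ and $m_0\in\mathcal F$. Let $\|\cdot\|_0=0$ and $\omega_0=1$. For $j=1,2,\dots$, until round $T$:
>
> 1. Play $2n_j$ rounds. In each, every $a\in\mathcal A_j(x_t)$ is played as a *probe* with probability $p_j(x_t,a)$, and as a non-probe with probability $1/(2N)$. Otherwise play $\hat a_j(x_t)$. Let $I_j$ and $I_j'$ be the probe rounds in the first and second halves of the epoch.
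> 2. Compute
> $$m_j=\operatorname*{argmin}_{f\in\mathcal F}\sum_{t\in I_j}w_j(z_t)(f(z_t)-r_t)^2+\tfrac1{12}\|f-m_{j-1}\|_{j-1}^2,$$
> and define $\|g\|_j^2=\sum_{t\in I_j}w_j(z_t)g(z_t)^2+\frac1{12}\|g\|_{j-1}^2$.
> 3. Let $\hat a_{j+1}(x)$ maximize $m_j(x,\cdot)$ on $\mathcal A_j(x)$. With $\omega_j$ from Lemma 3.1, let
> $$\mathcal A_{j+1}(x)=\Big\{a\in\mathcal A_j(x):(m_j+2\omega_j)(x,a)\ge\max_{a'\in\mathcal A_j(x)}(m_j-2\omega_j)(x,a')\Big\}.$$
> 4. Obtain $(\Gamma_{j+1},v_{j+1},b_{j+1})$ from Algorithm 2.

These functions are evaluated only at observed contexts. Define the normalizer and the uncertainty radius
$$R_j(f)=\sqrt{1+\|f-m_j\|_j^2},\qquad \omega_j^\circ(z)=\max_{f\in\mathcal F}\frac{|f(z)-m_j(z)|}{R_j(f)}.$$

**Lemma 3.1.** *With $O(\ell)$ oracle calls one can compute a value $\omega_j(z)\in[\varepsilon,1]$ such that $\omega_j^\circ(z)\le\omega_j(z)\le3\omega_j^\circ(z)+\varepsilon$.*

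Algorithm 2 selects a budget $\Gamma\ge\Gamma_j$ and an *ensemble*. This is a list of at most $K$ functions $h_i$, each of the form $(f-m_j)/R_j(f)$ with $f\in\mathcal F$. Together they determine the next design on $\mathcal A_{j+1}(x)$:
$$\begin{aligned}
\beta(x,a)&=m_j(x,\hat a_{j+1}(x))-m_j(x,a)+\frac{b_j(x,a)}8+\frac{\Gamma}{n_{j+1}},& s^2&=\frac{\omega_j^2+\sum_ih_i^2}{K},\\
b(x,a)&=\beta(x,a)+2\sum_{a'\in\mathcal A_{j+1}(x)}v(x,a'),& v&=\frac{s^2}\beta+\frac{\omega_j}{B\Gamma}.
\end{aligned}\tag{1}$$
Whatever is selected, for every $j\ge1$,
$$\sum_{a}p_j(x,a)\le\tfrac12,\qquad w_j\omega_{j-1}\le B,\qquad b_j\ge\rho_j,\qquad\rho_j\le2\rho_{j+1}.\tag{2}$$
Since $N\ge A$, step 1 is well defined.

The regression in epoch $j$ has the noise process and population measure
$$Y_j(g)=\sum_{t\in I_j}w_j(z_t)\xi_tg(z_t),\qquad\mu_j(g)=\mathbb E_x\sum_{a\in\mathcal A_j(x)}\frac{g(x,a)}{\rho_jb_j(x,a)}.$$
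Since $n_jp_jw_j=1/(\rho_jb_j)$, the conditional mean of $\sum_{t\in I_j}w_j(z_t)g(z_t)$ is $\mu_j(g)$. The regression needs only one property of the noise:
$$|Y_j(f-m_{j-1})|\le R_{j-1}(f)^2/48\quad\text{for all }f\in\mathcal F.\tag{$\mathrm N_j$}$$

**Lemma 3.2 (Least squares guarantee).** *Suppose $\|f_\star-m_{j-1}\|_{j-1}\le1$. Outside an event of conditional probability $e^{-3\ell}$, condition $(\mathrm N_j)$ implies:*

- *(a) $\|f_\star-m_j\|_j\le1$;*
- *(b) $\omega_j^\circ\le6\omega_{j-1}$;*
- *(c) $\mu_j((f-m_j)^2)\le CR_j(f)^2$ for all $f\in\mathcal F$;*
- *(d) $\mu_j(\omega_j^2)\le CK$.*

Call epoch $j$ *sound* if (a)–(d) hold. Soundness is determined by the end of the epoch's first half. It implies that the next epoch stays within its budget, for any choice of ensembles.

**Lemma 3.3.** *If epochs $1,\dots,j$ are sound, then:*

- *(a) each round of epoch $j+1$ has conditional expected regret at most $C\rho_{j+1}$;*
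- *(b) $\mathbb E_x\sum_{a\in\mathcal A_{j+1}(x)}(m_j-f_\star)^2\le CN\rho_j$;*
- *(c) if $A=1$, then $\mathbb E_x|m_j-f_\star|\le C\rho_j$.*

The three lemmas are proved in Appendix B.

## 4 Adapting to Unknown Variances

### 4.1 The wild bootstrap test

It remains to secure $(\mathrm N_{j+1})$ with a small budget. We simulate the next epoch's noise from the held-out residuals of the current epoch. For a candidate design (1) and independent standard Gaussians $\gamma_t$, define
$$X(g)=\sum_{t\in I_j'}\gamma_t\sqrt{\psi(z_t)}\,(r_t-m_j(z_t))\,g(z_t),\qquad\psi(x,a)=\frac{2\cdot\mathbf 1\{a\in\mathcal A_{j+1}(x)\}}{\Gamma^2\,(\beta vp_j)(x,a)}.$$
For either sign, completing squares shows that one oracle call maximizes
$$\pm X(f-m_j)-\kappa\|f-m_j\|_j^2-\frac\kappa{n_j}\sum_{t\in I_j'}(f-m_j)^2(z_t).\tag{3}$$
The last term is at most $\kappa$ in size. It serves to make all weights positive.

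> **Algorithm 2: Bootstrap Calibration**
>
> Start with $\Gamma=\Gamma_j$ and an empty ensemble. Repeat:
>
> 1. Form the design (1). *Test* it by maximizing (3) for both signs and $\lceil10\ell\rceil$ fresh draws of $(\gamma_t)$.
> 2. If all the maxima are at most $\kappa$, return $(\Gamma,v,b)$.
> 3. Otherwise take a maximizer $f$ with value above $\kappa$, and append $(f-m_j)/R_j(f)$ to the ensemble.
> 4. If the ensemble now has $K$ members, *reject* $\Gamma$: double it and empty the ensemble.

A function appended in step 3 must carry substantial noise variance. Appending it raises $v$ wherever that function is large. This limits how much any one point can contribute to the variance of later members. Collecting $K$ members therefore shows that the total variance is large.

Define
$$S_j=\mathbb E_x\sum_{a\in\mathcal A_j(x)}\sigma^2(x,a),\qquad Q=C\kappa^{-2}L\log(1+K).$$

**Proposition 4.1.** *Suppose epochs $1,\dots,j$ are sound, epoch $j$ ends by round $T$, and $\Gamma_j\le2\Gamma_1\sqrt T$. Condition on the history through the first half of epoch $j$. Outside an event of probability $3e^{-3\ell}$:*

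- *(a) every rejected budget satisfies $\Gamma\le\Gamma_1\sqrt T$ and $\Gamma\le\sqrt{Qn_{j+1}S_{j+1}}+CQN$;*
- *(b) under the returned design, $(\mathrm N_{j+1})$ holds with conditional probability at least $1-e^{-3\ell}$.*

The proof is in Appendix C.

### 4.2 Regret guarantee

*Proof of Theorem 2.1.* In epoch 1 we have $w_1\le2/n_1$ and $n_1\ge L/c_0^2$. For small $c_0$, Hoeffding's inequality and a union bound give $(\mathrm N_1)$ with probability at least $1-e^{-3\ell}$.

Now apply Lemma 3.2 and Proposition 4.1 alternately. In each epoch also apply Lemma A.1 to the regret and to the sum of the variances of the played actions. The failure probabilities total at most $7Te^{-3\ell}\le\delta$.

On the remaining event, every complete epoch is sound. By Lemma 3.3(a), epoch $j\ge2$ has regret at most $C(\Gamma_j+\ell)$. Epoch 1 has regret at most $2n_1\le2\Gamma_1$. There are $O(\ell)$ epochs, so
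$$\mathrm{Regret}(T)\le C\ell\max_j(\Gamma_j+\ell).$$

Each budget is either $\Gamma_1$ or twice a rejected budget. Consider a rejection after epoch $j$. That epoch was complete, and each active action was played in it with probability at least $1/(2N)$. Hence
$$n_{j+1}S_{j+1}\le2n_jS_j\le\min\{TS,\ CN(\Lambda+\ell)\}.$$
Proposition 4.1(a) now gives
$$\max_j\Gamma_j\le\Gamma_1+C\sqrt{Q\min\{TS,N\Lambda\}}+CQN.$$
With $c_0$ fixed, we have $Q\le CL\ell^2$, $N\le C\ell^2(d+A\sqrt d)$ and $\Gamma_1\le C\ell^4(d^{3/2}+Ad)L$. The regret bound follows.

Evaluating all the radii at one context takes $O(A\ell^2)$ calls. There are $O(\ell)$ epochs and rejections in total. Each accounts for at most $K$ tests of $O(\ell)$ calls. This proves the bound on oracle calls. ∎

## 5 Limits of Convex Losses

Taking $A=1$ gives a reduction for regression.

**Corollary 5.1.** *From $T$ i.i.d. samples and $\widetilde O(T)$ least squares calls one can find $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,*
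$$\mathbb E_x|\hat f-f_\star|\le\widetilde O\Big(\sqrt{\mathbb E_x[\sigma^2]\,L/T}+d^{3/2}L/T\Big).$$

*Proof.* Output $m_j$ for the last complete epoch, which has $n_j\ge T/8$. Apply Lemma 3.3(c) and the bound on $\Gamma_j$ above. If no epoch is complete, the claim is trivial. ∎

With unrestricted access to $\mathcal F$, Li and Jun [15] obtain this bound without the factor $d^{3/2}$. We show that reductions cannot do so, even with a much stronger oracle.

Given samples $(x_t,r_t)_{t\le n}$, a *convex query* specifies convex functions $\phi_1,\dots,\phi_n$ and receives a minimizer of $\sum_t\phi_t(f(x_t))$ over $\mathcal F$. The functions may depend arbitrarily on the data and on earlier answers. This covers weighted squared, absolute, Huber, quantile and logarithmic losses. The learner's output need not lie in $\mathcal F$.

**Theorem 5.2.** *There are universal constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let $1\le k\le n$ be an integer, and put $\tau=\sqrt{k/n}/\log n$. Consider any randomized learner that sees $n$ samples and accesses $\mathcal F$ only through at most $\frac1{20}\exp(ck/\log n)$ convex queries. There is a realizable instance with*
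$$|\mathcal X|=n^3,\qquad\log|\mathcal F|\le Ck\log n,\qquad\mathbb E_x\sigma^2\le C\tau,$$
*and an exact oracle for it, on which $\mathbb E_x|\hat f-f_\star|\ge c\tau$ with probability at least $1/2$.*

On these instances a single least squares fit has error $\widetilde O(\tau)$, while the estimator of [15] has error $\widetilde O(\tau^{3/2})$. For $k=\lceil\log^3n\rceil$, polynomially many queries thus give error about $n^{-1/2}$ where $n^{-3/4}$ is possible. The star number is at most $|\mathcal X|$, so the additive term in Corollary 5.1 must grow polynomially with $d$. The proof is in Appendix D.

## 6 Conclusion

For stochastic contextual bandits, least squares and inverse gap weighting suffice for the optimal second order leading term. The variances need not be revealed or modeled. Polynomial dependence on the star number appears only in an additive term, and reductions to convex losses need such a term even in regression.

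Unlike the bounds of [11, 19], ours assume i.i.d. contexts and a stationary noise law, because the bootstrap uses one epoch to predict the next. We also require an upper bound on the star number, and we do not know whether the exponent $3/2$ can be lowered to $1$.

## References

1. N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML 1999.
2. A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS 2012.
3. A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster. ICML 2014.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
5. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.
6. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
7. D. Foster, A. Agarwal, M. Dudík, H. Luo, R. Schapire. Practical contextual bandits with regression oracles. ICML 2018.
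8. D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits. NeurIPS 2021.
9. D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML 2020.
10. D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. COLT 2021.
11. Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS 2024.
12. D. Kong, R. Salakhutdinov, R. Wang, L. Yang. Online sub-sampling for reinforcement learning with general function approximation. 2021.
13. A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, J. Langford. Active learning for cost-sensitive classification. ICML 2017.
14. G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS 2022.
15. Y. Li, K.-S. Jun. Second-order bounds for [0,1]-valued regression via betting loss. arXiv:2507.12584.
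16. T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
17. P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.
18. T. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.
19. A. Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv:2409.16197.
20. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.
21. D. Simchi-Levi, Y. Xu. Bypassing the monster. Mathematics of Operations Research, 2022.
22. M. Wainwright. Wild refitting for black box prediction. 2025.
23. K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun. More benefits of being distributional. ICML 2024.
24. C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. Annals of Statistics, 1986.
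25. C. Ye, Y. Jin, A. Agarwal, T. Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486.
26. H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT 2023.

## Appendix A. Supporting Results

The first three lemmas are standard [4, 5, 6]. All index sets are finite.

**Lemma A.1 (Chernoff).** *Let $U$ be a sum of independent variables in $[0,b]$. With probability at least $1-2e^{-u}$, both $U\le2\mathbb EU+Cbu$ and $\mathbb EU\le2U+Cbu$.*

**Lemma A.2 (Gaussian maxima).** *A centered Gaussian process $G$ satisfies $\operatorname{Var}(\max_hG_h)\le\max_h\operatorname{Var}G_h$. If $G'$ is another such process and $\operatorname{Var}(G_h-G_{h'})\le\operatorname{Var}(G'_h-G'_{h'})$ for all $h,h'$, then $\mathbb E\max G\le\mathbb E\max G'$ (Sudakov–Fernique).*

**Lemma A.3 (Symmetrization and Bousquet's inequality).** *Let $Y_h=\sum_tU_t(h)$, where the vectors $U_t$ are i.i.d. and centered, and $|U_t(h)|\le b$. For independent standard Gaussians $\gamma_t$,*
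$$\mathbb E\max_hY_h\le\sqrt{2\pi}\,\mathbb E\max_h\sum_t\gamma_tU_t(h).$$
*With probability at least $1-e^{-u}$,*
$$\max_hY_h\le2\,\mathbb E\max_hY_h+\sqrt{2u\max_h\operatorname{Var}Y_h}+2bu.$$

The next lemma is a version of the disagreement coefficient bounds of [10].

**Lemma A.4.** *Let $\mu$ be a measure on $\mathcal X\times\mathcal A$ of total mass $M\in(0,\varepsilon^{-2}]$, and let $f_0\in\mathcal F$. Then*
$$\int\max_{g\in\mathcal F-f_0}\frac{g(z)^2}{1+\mu(g^2)}\,d\mu(z)\le Cd\ell^2.$$

*Proof.* For $\theta\ge\varepsilon$ and $R\ge1$, let $D(\theta,R)$ be the set of points $z$ that have a witness $g_z\in\mathcal F-f_0$ with $|g_z(z)|>\theta$ and $\mu(g_z^2)\le R$.

Draw $n=1+\lfloor M\theta^2/(2R)\rfloor$ independent points from $\mu/M$. Keep $z_i$ if it lies in $D(\theta,R)$ and $\sum_{l\ne i}g_{z_i}(z_l)^2\le\theta^2$. Given $z_i\in D(\theta,R)$, this sum has mean at most $\theta^2/2$, so $z_i$ is kept with probability at least $1/2$.

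The kept points satisfy Definition 2.1, so there are at most $d$ of them. Taking expectations gives
$$\mu(D(\theta,R))\le2dM/n\le4dR/\theta^2.$$

The integrand is at most $\varepsilon^2+\sum_{\theta,R}(8\theta^2/R)\mathbf 1_{D(\theta,R)}$. Here $\theta$ ranges over the values $2^i\varepsilon<1$ with $i\ge0$, and $R$ over the powers of two in $[1,2(1+\varepsilon^{-2})]$. There are $O(\ell^2)$ terms, and each integrates to at most $32d$. ∎

## Appendix B. Proofs of Section 3

### Proof of Lemma 3.1

For $y=\pm1$ and each power of two $\alpha\in[2,4\varepsilon^{-2}]$, use the oracle to minimize
$$\|f-m_j\|_j^2+\alpha(f(z)-m_j(z)-y)^2.$$
Let $\tilde\omega$ be the largest ratio $|f(z)-m_j(z)|/R_j(f)$ among the answers, and set $\omega_j(z)=\min\{1,3\tilde\omega+\varepsilon\}$. Only the lower bound needs proof, and only when $\omega_j^\circ(z)\ge\varepsilon$.

Let $f^\circ$ attain $\omega_j^\circ(z)=h/R$, where $h=|f^\circ(z)-m_j(z)|\le1$ and $R=R_j(f^\circ)$. Since $1\le R^2/h\le\varepsilon^{-2}$, some $\alpha$ in the grid satisfies $2R^2\le\alpha h\le4R^2$. Take $y$ to be the sign of $f^\circ(z)-m_j(z)$. Comparing the answer $f$ with $f^\circ$ gives
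$$2\alpha|f(z)-m_j(z)|-R_j(f)^2\ge\alpha(2h-h^2)-R^2\ge\alpha h/2.$$
By the AM–GM inequality, $2\alpha|f(z)-m_j(z)|\ge\sqrt{2\alpha h}\,R_j(f)$. Therefore $\tilde\omega\ge\sqrt{h/(2\alpha)}\ge h/(\sqrt8R)$. ∎

### Proof of Lemma 3.2

Put $E=\sum_{t\in I_j}w_j(z_t)(m_j-f_\star)^2(z_t)$ and $D=\|m_j-m_{j-1}\|_{j-1}^2$. Compare the objective values of $m_j$ and $f_\star$, and apply $(\mathrm N_j)$ to both functions:
$$E+\frac D{12}\le\frac1{12}+2Y_j(m_j-f_\star)\le\frac1{12}+\frac{3+D}{24}.$$
Thus $24E+D\le5$. It follows that $\|m_j-f_\star\|_j^2\le E+(2D+2)/12\le1$, which is (a).

Also $R_{j-1}(m_j)\le\sqrt6$. The triangle and Cauchy–Schwarz inequalities give
$$R_{j-1}(f)+R_{j-1}(m_j)\le2\sqrt6+\sqrt{12}\,\|f-m_j\|_j\le6R_j(f).\tag{4}$$
For all $f,f'\in\mathcal F$ we have $|f-f'|\le\omega_{j-1}(R_{j-1}(f)+R_{j-1}(f'))$. Taking $f'=m_j$ proves (b).

The same inequality, together with (2) and $|f-f'|\le1$, gives
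$$w_j(f-f')^2\le B(R_{j-1}(f)+R_{j-1}(f')).$$
By Lemma A.1 and a union bound, with probability at least $1-e^{-3\ell}$ every pair satisfies
$$\mu_j((f-f')^2)\le2\|f-f'\|_j^2+CLB(R_{j-1}(f)+R_{j-1}(f')).$$
Take $f'=m_j$ and use (4) and $LB\le1$ to obtain (c).

Finally, $\mu_j$ has mass at most $A/\rho_j^2\le\varepsilon^{-2}$. Part (c) and Lemma A.4 give $\mu_j((\omega_j^\circ)^2)\le CK$. Lemma 3.1 then gives (d). ∎

### Proof of Lemma 3.3

Fix an optimal action $a_\star(x)$ for each context. We prove by induction on $i\le j+1$ that $a_\star(x)\in\mathcal A_i(x)$, and that there is a function $u_i\ge0$ with
$$b_i(x,a)\le2\Delta(x,a)+u_i(x)\ \text{ on }\mathcal A_i(x),\qquad\mathbb E_xu_i\le C_\star\rho_i.\tag{5}$$
The constant $C_\star\ge1$ is chosen below. Until then, $C$ does not depend on it. For $i=1$ take $u_1=N=\rho_1$. Now assume the claim for some $i\le j$, and suppress $x$ from the notation.

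**Estimated gaps.** Let
$$\zeta=\sum_{a\in\mathcal A_i}\frac{(m_i-f_\star)^2(a)}{b_i(a)},\qquad\eta=\frac{u_i}{32}+8\zeta.$$
Soundness gives $\mathbb E_x\zeta\le C\rho_i$. On $\mathcal A_i$,
$$|m_i-f_\star|\le\sqrt{b_i\zeta}\le b_i/32+8\zeta\le\Delta/16+\eta.\tag{6}$$
Write $\widehat\Delta(a)=m_i(\hat a_{i+1})-m_i(a)$. Applying (6) at $a$, $a_\star$ and $\hat a_{i+1}$ gives
$$\Delta(\hat a_{i+1})\le3\eta,\qquad\widehat\Delta\le\tfrac{17}{16}\Delta+3\eta,\qquad\Delta\le2\widehat\Delta+3\eta.\tag{7}$$

**Radii of surviving actions.** Soundness gives $|m_i-f_\star|\le2\omega_i$ everywhere. Hence $a_\star\in\mathcal A_{i+1}$, and
$$\Delta(a)\le4\omega_i(a)+4\omega_i(a_\star)\quad\text{for }a\in\mathcal A_{i+1}.\tag{8}$$
Let $\Omega_a=\omega_i(a)^2/b_i(a)$ and $\Omega=\sum_{a\in\mathcal A_i}\Omega_a$. Soundness gives $\mathbb E_x\Omega\le CK\rho_i$. By (5), $\omega_i(a_\star)\le\sqrt{\Omega u_i}$. Therefore
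$$\mathbb E_x\,\omega_i(a_\star)\le C\sqrt{C_\star K}\,\rho_i.\tag{9}$$

Put $u'=8\omega_i(a_\star)+u_i$, so that $\mathbb E_xu'\le CC_\star\sqrt K\rho_i$. For $a\in\mathcal A_{i+1}$, (5) and (8) give $\omega_i(a)^2\le\Omega_a(8\omega_i(a)+u')$. Thus $\omega_i(a)\le8\Omega_a+\sqrt{\Omega_au'}$. By Cauchy–Schwarz,
$$\mathbb E_x\sum_{a\in\mathcal A_{i+1}}\omega_i(a)\le8\,\mathbb E_x\Omega+\sqrt{A\,\mathbb E_x\Omega\;\mathbb E_xu'}\le C\sqrt{C_\star}\,N\rho_i.\tag{10}$$

**The next design.** Each ensemble member $h$ has $\mu_i(h^2)\le C$, and $\mu_i(\omega_i^2)\le CK$. Hence $\mu_i(s^2)\le C$. Using $\beta\ge b_i/8$, $B\Gamma_{i+1}\ge N$ and (10), we obtain
$$\mathbb E_x\sum_av_{i+1}(a)\le8\rho_i\mu_i(s^2)+C\sqrt{C_\star}\rho_i\le C\sqrt{C_\star}\rho_i.\tag{11}$$
By (1), (5) and (7), we have $b_{i+1}\le2\Delta+u_{i+1}$ with
$$u_{i+1}=u_i/4+24\zeta+\rho_{i+1}+2\sum_av_{i+1}(a).$$
Since $\rho_i\le2\rho_{i+1}$, its mean is at most $(C_\star/2+C\sqrt{C_\star})\rho_{i+1}$. A large universal $C_\star$ closes the induction.

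**Conclusions.** Take $i=j$. We have $p_{j+1}\widehat\Delta\le v_{j+1}$. By (7) and (8), the expected regret at context $x$ is at most
$$2\sum_av_{j+1}(a)+5\eta+\frac2N\Big(\sum_{a\in\mathcal A_{j+1}}\omega_j(a)+A\omega_j(a_\star)\Big).$$
Now (9)–(11), $\mathbb E_x\eta\le C\rho_j$ and $A\sqrt K\le N$ give (a). Part (b) follows from (10) and $(m_j-f_\star)^2\le2\omega_j$. Part (c) follows from (6) with $\Delta=0$. ∎

## Appendix C. Proof of Proposition 4.1

Write $m=m_j$, $R=R_j$ and $n=n_{j+1}\le T$. Under the conditioning, these objects, $\omega_j$ and $\mathcal A_{j+1}$ are fixed, and the rounds of the second half are i.i.d. A candidate design is specified by a budget and a list of fewer than $K$ members of $\mathcal F$.

We consider the budgets $2^i\Gamma_1$ in $[\Gamma_j,2\Gamma_1\sqrt T]$. There are at most $T+1$ of them. Step 3 shows that no others are tried.

**Step 1: the bootstrap variances are accurate.** For a candidate design let $\widehat V(h)=\operatorname{Var}_\gamma X(h)$. Its mean over the second half is
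$$V(h)=\frac n{\Gamma^2}\,\mathbb E_x\sum_{a\in\mathcal A_{j+1}(x)}\frac{\tilde\sigma^2h^2}{\beta v},\qquad\tilde\sigma^2=\sigma^2+(m-f_\star)^2\le1.$$
Since $b_j\le8\beta$ and $\Gamma\ge\Gamma_j$, we have $\psi\le16w_j/(\Gamma v)$. If $|h|\le\omega_j^\circ$, soundness gives $h^2\le6\omega_{j-1}\omega_j$. By (1) and (2), it follows that $\psi h^2\le96B^2$.

Let $\mathcal H=\{\pm(f-m)/R(f)^2:f\in\mathcal F\}$, which contains $0$. Apply Lemma A.1 to every candidate design and to every $h$ that is either a difference of two members of $\mathcal H$ or of the form $(f-m)/R(f)$. The logarithm of the number of cases is at most $CKL$. With probability at least $1-e^{-3\ell}$, in all these cases,
$$\widehat V(h)\le2V(h)+\varsigma,\qquad V(h)\le2\widehat V(h)+\varsigma,\qquad\varsigma=CB^2KL=\frac{Cc_0^2\kappa^2}L.\tag{12}$$

**Step 2: the Gaussian draws are typical.** At most $(T+1)K\le e^{3\ell}$ tests involve the budgets under consideration, and each uses fresh Gaussians. With probability at least $1-e^{-3\ell}$, every draw satisfies
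$$X(f-m)^2\le C_1L\,\widehat V(f-m)\quad\text{for all }f\in\mathcal F,\tag{13}$$
where $C_1$ is universal.

If both maxima of (3) are at most $\kappa$, then $\max_{\mathcal H}X\le2\kappa$. A design for which the latter event has probability below $1/2$ passes its test with probability at most $2^{-10\ell}$. Hence, with probability at least $1-e^{-3\ell}$, any design returned at one of these budgets satisfies
$$\mathbb P_\gamma\big(\max_{\mathcal H}X\le2\kappa\big)\ge\tfrac12.\tag{14}$$
From now on assume (12)–(14).

**Step 3: proof of (a).** Suppose $\Gamma$ is rejected with ensemble $h_1,\dots,h_K$, where $h_k=(f_k-m)/R(f_k)$. On $X,\widehat V,V$ and $s$, the subscript $k$ refers to the test that produced $h_k$. In that test $|X_k(f_k-m)|>\kappa R(f_k)^2$. By (13), $\widehat V_k(h_k)\ge\kappa^2/(C_1L)$. For small $c_0$, (12) then gives
$$V_k(h_k)\ge\frac{\kappa^2}{4C_1L}.$$

On the other hand $h_k^2\le\omega_j^2$, and $y\le2\log(1+y)$ on $[0,1]$. So at every point,
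$$\sum_{k=1}^K\frac{h_k^2}{s_k^2}=K\sum_{k=1}^K\frac{h_k^2}{\omega_j^2+\sum_{i<k}h_i^2}\le2K\log(1+K).$$
Since $\beta v\ge s^2$, summing the lower bounds on $V_k(h_k)$ yields
$$\Gamma^2\le Qn\,\mathbb E_x\sum_{a\in\mathcal A_{j+1}(x)}\tilde\sigma^2.\tag{15}$$

The right side is at most $QAT$. For small $c_0$ this is at most $\Gamma_1^2T$, because $\Gamma_1\ge2N/B$. So the algorithm returns within the range of budgets considered.

Lemma 3.3(b) and $n\rho_j\le2\Gamma$ also turn (15) into $\Gamma^2\le QnS_{j+1}+CQN\Gamma$. Solving this inequality proves (a).

**Step 4: proof of (b).** Condition also on the second half and on the returned design. By (14) and the symmetry of $\mathcal H$, we have $\widehat V(h)\le9\kappa^2$ on $\mathcal H$. A mean and a median differ by at most one standard deviation, so Lemma A.2 gives $\mathbb E_\gamma\max_{\mathcal H}X\le5\kappa$.

Consider the first $n$ rounds of epoch $j+1$. Put $U_t(h)=w_{j+1}(z_t)\xi_th(z_t)$ on probes and $U_t(h)=0$ otherwise. These vectors are i.i.d. and centered, and they are bounded by $B$ on $\mathcal H$. Let $V'(h)=\sum_tU_t(h)^2$. Since $b\ge\beta$,
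$$\operatorname{Var}Y_{j+1}(h)=\mathbb EV'(h)=\frac n{\Gamma^2}\,\mathbb E_x\sum_{a\in\mathcal A_{j+1}(x)}\frac{\sigma^2h^2}{bv}\le V(h).$$

Let $Z=\max_{h,h'\in\mathcal H}(V'(h-h')-2V(h-h'))_+$. Integrating the tail bound of Lemma A.1 gives $\mathbb EZ\le CB^2L\le C\kappa^2/L$. By (12),
$$V'(h-h')\le4\widehat V(h-h')+2\varsigma+Z\qquad(h,h'\in\mathcal H).$$

Given the new data, use Lemma A.2 to compare $\sum_t\gamma_tU_t(h)$ with $2X(h)+\sqrt{2\varsigma+Z}\,\gamma'_h$, where the $\gamma'_h$ are further independent standard Gaussians. Together with symmetrization, this gives
$$\mathbb E\max_{\mathcal H}Y_{j+1}\le C\Big(\kappa+\sqrt{(2\varsigma+\mathbb EZ)L}\Big)\le C\kappa.$$

Also $\operatorname{Var}Y_{j+1}(h)\le18\kappa^2+\varsigma$ on $\mathcal H$. By Bousquet's inequality, with probability at least $1-e^{-3\ell}$,
$$\max_{\mathcal H}Y_{j+1}\le C(\kappa\sqrt\ell+B\ell)\le Cc_0\le\tfrac1{48}$$
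for small $c_0$. This is $(\mathrm N_{j+1})$. ∎

## Appendix D. Proof of Theorem 5.2

We use labels in $[-1,1]$; an affine map moves them to $[0,1]$. The plan is to hide a random $f_\star$ behind a fixed class of sparse functions, one of which beats it on almost every convex query.

**Construction.** Let $\theta\in(c'\tau/2,c'\tau]$ be a power of two, for a small constant $c'$. Let $\mathcal U=\{\theta,2\theta,\dots,1/4\}$. For large $n$ its size $J$ is at most $2\log n$. Let $u_0$ be the largest element of $\mathcal U$ with $u_0^2\le\theta/1400$, so that $u_0^2>\theta/5600$.

Inputs are uniform on a set of size $n^3$. Draw the values $f_\star(x)$ independently. For each $u\in\mathcal U$, both $u$ and $-u$ have probability $\alpha\theta^2/u^2$, where $\alpha\in[3/8,1/2]$ is the normalizing constant. Given $f_\star(x)=u$, the label lies in $\{-1,0,1\}$, with
$$\mathbb P(r=\pm1)=\frac{q(u)\pm u}2,\qquad q(u)=\begin{cases}|u|,&|u|<u_0,\\1/2,&|u|\ge u_0.\end{cases}$$
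Its mean is $u$ and its variance is at most $q(u)$. The prior mean of $q$ is at most $2\theta+\theta^2/u_0^2\le C\theta$. By Markov's inequality, $\mathbb E_x\sigma^2\le C\tau$ except with probability $1/20$.

Let $\mathcal G$ consist of all functions with at most $k$ nonzero values, each in $\pm\mathcal U$. Set $\mathcal F=\mathcal G\cup\{f_\star\}$, so $\log|\mathcal F|\le Ck\log n$. The oracle returns the best member of $\mathcal G$, with fixed tie-breaking, unless $f_\star$ is strictly better.

For a single sample, write $\nu_r(u)$ for the joint probability of mean $u$ and label $r$. Put $P_r=\sum_u\nu_r(u)$.

**Lemma D.1.** *Let $\lambda=1/(2800J)$ and $H_y(u)=\max\{-1,-yu\}$. For every real $y$ and every label $r$,*
$$\sum_{u\in\pm\mathcal U}\nu_r(u)\big(e^{-\lambda H_y(u)}-1\big)\le1400\lambda J^2\theta^2.$$

*Proof.* Put $\underline u=\theta$ if $r=0$, and $\underline u=u_0$ otherwise. For $u\in\mathcal U$ let $\underline\nu(u)=\min\{\nu_r(u),\nu_r(-u)\}$. This vanishes for $u<\underline u$. For $u\ge\underline u$ it lies between $3\theta^2/(64u^2)$ and $\theta^2/u^2$.

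The imbalance $|\nu_r(u)-\nu_r(-u)|$ is zero if $r=0$, and at most $\theta^2/u$ otherwise. Its total contribution to the sum is therefore at most
$$\mathbf 1\{r\ne0\}\cdot2\lambda\min\{J\theta^2|y|,\ 2\theta\}.\tag{16}$$

The balanced part contributes $\sum_{u\in\mathcal U}\underline\nu(u)G(|y|u)$, where $G(h)=e^{\lambda\min\{1,h\}}+e^{-\lambda h}-2$. We have $G(h)\le2\lambda^2\min\{1,h^2\}$ for all $h\ge0$, and $G(h)\le-\lambda/2$ for $h\ge2$. Let $\bar y=\min\{|y|,2/\underline u\}$. The positive terms of the balanced part sum to at most
$$2\lambda^2J\theta^2\bar y^2=\lambda\theta^2\bar y^2/1400.$$
If $|y|\le8$, this and (16) prove the claim.

Otherwise, $\mathcal U$ contains a point of $[2/\bar y,4/\bar y]$. That point is at least $\underline u$ and contributes at most $-\lambda\theta^2\bar y^2/700$. So the balanced part is at most $-\lambda\theta^2\bar y^2/1400$, which settles the case $r=0$.

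If $r\ne0$ and $\bar y=|y|$, adding (16) gives at most $\lambda\theta^2(2J\bar y-\bar y^2/1400)\le1400\lambda J^2\theta^2$. If $r\ne0$ and $\bar y=2/u_0$, it gives at most $4\lambda\theta-4\lambda\theta^2/(1400u_0^2)\le0$. ∎

**Typical samples.** The inputs are distinct except with probability $1/n$. Since $\mathbb E[1/P_{r_t}]=3$, we have $\sum_t1/P_{r_t}\le60n$ except with probability $1/20$.

Condition on a sample with both properties. The values $f_\star(x_t)$ are then independent, with laws $\nu_{r_t}/P_{r_t}$. For any fixed $y_1,\dots,y_n$ and small $c'$, Lemma D.1 and Markov's inequality give
$$\mathbb P\Big(\sum_tH_{y_t}(f_\star(x_t))<-k\Big)\le\exp(-\lambda k+84000\,\lambda J^2\theta^2n)\le e^{-\lambda k/2}.\tag{17}$$

**One query.** Fix a convex query, normalized so that $\phi_t(0)=0$. Let $g_t=-\min_{\pm\mathcal U\cup\{0\}}\phi_t\ge0$, and reorder the samples so that $g_1\ge\dots\ge g_n$. The minimum over $\mathcal G$ is $-\sum_{t\le k}g_t$. If $g_k=0$, then $f_\star$ cannot do better.

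Otherwise, the function $\phi_t/\max\{g_t,g_k\}$ is at least $-1$ on $\pm\mathcal U$. By convexity it also lies above a line through the origin. So on $\pm\mathcal U$ it dominates some $H_{y_t}$. For $t\le k$ we have $(\phi_t+g_t)/g_k\ge1+\phi_t/g_t$ on $\pm\mathcal U$. Hence
$$\frac1{g_k}\Big(\sum_t\phi_t(f_\star(x_t))+\sum_{t\le k}g_t\Big)\ge k+\sum_tH_{y_t}(f_\star(x_t)).$$
By (17), $f_\star$ is strictly better than all of $\mathcal G$ with probability at most $e^{-\lambda k/2}$.

**Adaptive queries.** Fix the learner's random seed, and run it with the oracle for $\mathcal G$ alone. Given the sample, its queries and its output $\hat f$ are fixed. For small $c$, a union bound shows that the real run coincides with this one except with probability $1/20$.

At the unobserved inputs the signs of $f_\star$ are independent and uniform. At each of them, $|\hat f-f_\star|\ge\theta$ with probability at least $1/2$. By Hoeffding's inequality, $\mathbb E_x|\hat f-f_\star|\ge\theta/4$ except with probability $o(1)$.

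For large $n$ the exceptional probabilities sum to less than $1/2$. Averaging over $f_\star$ yields a fixed instance that satisfies the variance bound and on which the error is at least $\theta/4$ with probability at least $1/2$. ∎
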